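# On the global solution of elliptic tracking problems with controls appearing nonlinearly: the role of $C^{1,1}$ envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear elliptic control problem in dimension two or three. The bounded control enters the state equation nonlinearly, and the cost is a uniformly convex function of the state alone. Suppose that the minimum and the maximum of the nonlinearity over the control set are of class $C^{1,1}$ in the state. We prove that every Pontryagin extremal becomes a global minimizer when a fixed finite number $m$ of modes of the state is penalized. The number $m$ depends only on bounds for the data. No Tikhonov term, second-order condition, or assumption on the switching set is needed. As a consequence, the global minimum can be computed to accuracy $\varepsilon$ with $O(\varepsilon^{-1-m/2})$ elliptic solves. For almost every small $m$-dimensional perturbation of the target, quadratic growth holds and $O(\varepsilon^{-1})$ solves suffice. For polynomial nonlinearities on the unit square, with bounded source and target as input, the hypothesis is sharp. If it holds, the global minimum can be approximated in polynomial time. If it fails, this is NP-hard, even for almost reachable targets.

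**Key words.** optimal control, semilinear elliptic equation, global optimization, Gårding inequality, determining modes, computational complexity

**AMS subject classifications.** 35J61, 49K20, 49M25, 68Q17, 90C26

## 1. Introduction

We study the problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\int_\Omega L(x,y_u(x))\,dx,
$$

where $\mathcal U_{ad}$ is the set of measurable functions from $\Omega$ to a compact interval $[\alpha,\beta]$, and $y_u$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The function $f$ is nonincreasing in $y$, and $L$ is uniformly convex in $y$. The model is the tracking cost $L=\frac12(y-y_d(x))^2$. Section 2 contains the precise hypotheses.

Casas and Tröltzsch [6] proved by measurable selection that (P) is solvable. They derived conditions for local optimality and showed that globally optimal states of finite element discretizations converge along subsequences. The discrete problems are in general nonconvex, and their dimension tends to infinity. This raises two questions: how nonconvex is (P), and can a global solution be computed?

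The answers depend on the envelopes

$$
f_-(x,s)=\min_{u\in[\alpha,\beta]}f(x,s,u),\qquad f_+(x,s)=\max_{u\in[\alpha,\beta]}f(x,s,u). \tag{1.2}
$$

For an additive control they are as smooth as $f$. For a control appearing nonlinearly they need not be differentiable, even if $f$ is a polynomial. Our results are the following.

- If $f_\pm$ are $C^{1,1}$ in $s$, there are a constant $K$ and an orthogonal projection $P$ of finite rank $m$ such that every Pontryagin extremal $\bar u$ satisfies
$$
J(u)+K\|P(y_u-y_{\bar u})\|_{L^2(\Omega)}^2\ge J(\bar u)+\frac\lambda4\|y_u-y_{\bar u}\|_{L^2(\Omega)}^2\quad\forall u\in\mathcal U_{ad}. \tag{1.3}
$$
Here $\lambda$ is the convexity constant of $L$. Both $K$ and $P$ are uniform over bounded sets of targets (Theorem 3.1).
- Under the same hypothesis, an extremal state is determined by $m$ numbers. For almost every small perturbation of the target in the range of $P$, the optimal state is unique and the cost grows quadratically (section 4).
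- Under the same hypothesis, a control within $\varepsilon$ of the global minimum is found with $O(\varepsilon^{-1-m/2})$ elliptic solves. With quadratic growth, $O(\varepsilon^{-1})$ solves suffice (Theorem 5.1). This is the order of the standard conditional gradient bound for convex problems.
- For polynomial nonlinearities on the unit square, the hypothesis cannot be weakened. If an envelope is not locally $C^{1,1}$, then (1.3) fails for every $K$ and $P$, and approximating the global minimum is NP-hard for uniformly bounded sources and targets (Theorem 5.2 and Corollary 6.2).

The rank $m$ and the constants depend on the bounds for the data and may be large. We make no claim of practical efficiency.

With a Tikhonov term and an additive control, the Hessian is a compact perturbation of a coercive form, so one expects finitely many nonconvex directions. In (P), the convexity of the cost and the curvature of the state equation are of the same order. The reason for (1.3) is that the curvature is multiplied by the adjoint state. Where the adjoint state is small, the convexity of $L$ dominates. Where it is not small, moving the control has a first-order cost, and this cost gives a local $H^1$ bound for the change of the state. A singular envelope destroys this balance, because it supplies arbitrarily large curvature where the adjoint state is small.

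We now describe earlier work. The sufficient conditions of [6, Theorems 5.3 and 6.1] force the adjoint state to stay away from zero; here it may vanish on any set. Growth in the $L^2$ norm of the state was derived by Casas [4] from an assumed second-order condition. Fuica and Jork [10] use level sets of the adjoint state in their study of quantitative second-order conditions. Ahmad Ali, Deckelnick, and Hinze [1] certify global optimality when the adjoint state is small in terms of the Tikhonov parameter. Pighin [17] showed that semilinear tracking problems can have several global minimizers. Convex relaxations [13, 18] give lower bounds, and Houska and Chachuat [12] analyze complete search in Hilbert spaces. We know of no published polynomial bound for the global solution of (P), even for $f=-y^3+u$.

Several tools are borrowed. Determining modes go back to Foias and Prodi [8]. Searching only the nonconvex directions is the idea of Vavasis [20], and our inner iteration is that of Frank and Wolfe [9]. Generic growth by Alexandrov's theorem is a known argument in finite dimensions; compare [3]. The hardness proof uses the Motzkin–Straus theorem [14], the link between copositivity and optimality from [16], and grid drawings as in [7].

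## 2. Assumptions and preliminary results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. A subscript $s$ denotes differentiation in the state variable. The argument $x$ is often omitted. All elliptic equations are understood weakly, with homogeneous Neumann conditions.

*Assumption 1.* $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$. We have $Ay=-\operatorname{div}(a\nabla y)+a_0y$, where the matrix $a$ is bounded, measurable, and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$, $a_0\not\equiv0$.

*Assumption 2.* The functions $f$ and $f_s$ are measurable in $x$ and continuous in $(s,u)\in\mathbb R\times[\alpha,\beta]$. Moreover, $f_s\le0$ and $f(\cdot,0,\alpha)\in L^2(\Omega)$. For bounded $s$, the functions $f_s$ and $f(x,s,u)-f(x,s,\alpha)$ are bounded.

Then (1.1) is uniquely solvable, the states are bounded in $H^1(\Omega)$ and in a Hölder space, and they form a compact subset of $C(\bar\Omega)$. See the proofs of [6, Theorems 2.1 and 3.3], and [16] for the Hölder estimate. Fix $M$ such that $|y_u|\le M-1$ for all $u\in\mathcal U_{ad}$.

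*Assumption 3.* $L$ is measurable in $x$ and $C^2$ in $s$, with $L(\cdot,0)\in L^1(\Omega)$, $L_s(\cdot,0)\in L^2(\Omega)$, and $0<\lambda\le L_{ss}\le C_L$ for $|s|\le M$.

*Assumption 4.* The envelopes $f_\pm(x,\cdot)$ are differentiable on $[-M,M]$, and their derivatives are Lipschitz continuous, uniformly in $x$.

These assumptions are in force through Theorem 5.1. Unless stated otherwise, constants depend only on $\Omega$, $A$, and the bounds in Assumptions 2–4. For the tracking cost, they therefore depend on $y_d$ only through a bound for $\|y_d\|$.

*Remark 2.1.* Let $f$ be $C^2$ in $(s,u)$, with bounds as in [6]. Assumption 4 holds if $f$ is monotone in $u$, or if $f=f_1(x,s)+f_2(x,u)$. It also holds if $f$ is uniformly convex in $u$ and $f(x,\cdot,\beta)-f(x,\cdot,\alpha)$ does not change sign. In that case the minimizer is Lipschitz in $s$ and one fixed endpoint is a maximizer. This covers all the examples of [6], with $u\in[-1,1]$. The assumption fails for $f=u^2-(1+u)s$ on $[-1,1]$, where $f_+=1-s+|s|$.

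Set

$$
w=f_+-f_-,\qquad F(x,s,\theta)=f_-(x,s)+\theta\,w(x,s),
$$

and let $\Theta$ be the set of measurable functions $\theta:\Omega\to[0,1]$. Denote by $y_\theta$ the solution of $Ay=F(x,y,\theta)$, and put $j(\theta)=\int_\Omega L(x,y_\theta)\,dx$. The ranges of $f(x,s,\cdot)$ and $F(x,s,\cdot)$ are the same interval. By Filippov's theorem, used as in [6],

$$
\{y_\theta:\theta\in\Theta\}=\{y_u:u\in\mathcal U_{ad}\}. \tag{2.1}
$$

In particular, $j^*:=\min j=\min J$.

Let $\bar\theta\in\Theta$ have state $\bar y$, and let $g\in L^2(\Omega)$. Define $\varphi$ by

$$
A^*\varphi=F_s(\bar y,\bar\theta)\varphi+L_s(\bar y)+g. \tag{2.2}
$$

For bounded $\|g\|$, the function $\varphi$ is bounded in a Hölder space on $\bar\Omega$ [16]. Let $\hat\theta$ be the characteristic function of $\{\varphi<0\}$. Then $\varphi(\theta-\hat\theta)=|\varphi||\theta-\hat\theta|$ for all $\theta\in\Theta$. We measure stationarity by

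$$
\operatorname{gap}(\bar\theta,g)=\int_\Omega|\varphi|\,|\bar\theta-\hat\theta|\,w(\bar y)\,dx.
$$

**Lemma 2.2.** *For $\theta\in\Theta$, $y=y_\theta$, and $z=y-\bar y$,*

$$
\Big|(L_s(\bar y)+g,z)-\int_\Omega\varphi(\theta-\bar\theta)w(y)\,dx\Big|\le C\int_\Omega|\varphi|z^2dx. \tag{2.3}
$$

*If $\theta=\bar\theta+\sigma(\hat\theta-\bar\theta)$ with $\sigma\in[0,1]$, then $\|z\|\le C\sigma$ and*

$$
(L_s(\bar y)+g,z)\le-\sigma\operatorname{gap}(\bar\theta,g)+C(1+\|g\|)\sigma^2. \tag{2.4}
$$

*Proof.* By (2.2), $(L_s(\bar y)+g,z)=(\varphi,Az-F_s(\bar y,\bar\theta)z)$. We have

$$
Az=(\theta-\bar\theta)w(y)+F(y,\bar\theta)-F(\bar y,\bar\theta),
$$

so Assumption 4 gives (2.3). Testing this equation with $z$ and using monotonicity gives $\|z\|\le C\sigma$ in the second case. Then (2.4) follows from (2.3) and $|w(y)-w(\bar y)|\le C|z|$. ∎

By (2.4), every minimizer of $j(\theta)+(g,y_\theta)$ has zero gap.

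We call $\bar u$, with state $\bar y$, an *extremal* if the solution of $A^*\bar\varphi=f_s(\bar y,\bar u)\bar\varphi+L_s(\bar y)$ satisfies

$$
\bar\varphi f(\bar y,\bar u)=\min_{u\in[\alpha,\beta]}\bar\varphi f(\bar y,u)\quad\text{a.e. in }\Omega.
$$

In the setting of [6], every $L^p$-local solution with $p<\infty$ is an extremal [6, Theorem 4.1].

**Lemma 2.3.** *The state of an extremal equals $y_{\bar\theta}$ for some $\bar\theta\in\Theta$ with $\operatorname{gap}(\bar\theta,0)=0$.*

*Proof.* Choose $\bar\theta$ with $F(\bar y,\bar\theta)=f(\bar y,\bar u)$, taking $\bar\theta=0$ where $\bar\varphi>0$ and $\bar\theta=1$ where $\bar\varphi<0$. If $\bar\varphi(x)>0$, the nonnegative function $f(x,\cdot,\bar u(x))-f_-(x,\cdot)$ vanishes at $\bar y(x)$, and so does its derivative. The case $\bar\varphi(x)<0$ is analogous. Hence $f_s(\bar y,\bar u)\bar\varphi=F_s(\bar y,\bar\theta)\bar\varphi$. Thus $\bar\varphi$ solves (2.2) with $g=0$, and the gap vanishes. ∎

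## 3. A global Gårding inequality

Let $1=\mu_1\le\mu_2\le\cdots$ be the Neumann eigenvalues of $-\Delta+1$ in $\Omega$.

**Theorem 3.1.** *Under Assumptions 1–4, there exist $K>0$ and $m\in\mathbb N$ with the following property. Let $P$ be the orthogonal projection onto the span $V$ of the first $m$ eigenfunctions. For all $\theta,\bar\theta\in\Theta$ and $\|g\|\le1$, the difference $z=y_\theta-y_{\bar\theta}$ satisfies*

$$
j(\theta)-j(\bar\theta)+(g,z)+K\|Pz\|^2\ge\frac\lambda4\|z\|^2-3\operatorname{gap}(\bar\theta,g). \tag{3.1}
$$

*In particular, (1.3) holds for every extremal.*

*Proof.* We use the notation of Lemma 2.2 and set

$$
v=|\theta-\hat\theta|w(y),\quad \bar v=|\bar\theta-\hat\theta|w(\bar y),\quad D=\int_\Omega|\varphi|v\,dx,\quad\bar D=\int_\Omega|\varphi|\bar v\,dx.
$$

Thus $\bar D=\operatorname{gap}(\bar\theta,g)$.

*Step 1: expansion of the cost.* We claim that

$$
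w(y)\le2w(\bar y)+Cz^2.
$$

Where $|z|\le1$, this follows from $w(\bar y+z)+w(\bar y-z)\le2w(\bar y)+Cz^2$ and $w\ge0$. Where $|z|>1$, it follows from the boundedness of $w$. Consequently,

$$
\varphi(\theta-\bar\theta)w(y)=|\varphi|v-|\varphi||\bar\theta-\hat\theta|w(y)\ge|\varphi|(v-2\bar v-Cz^2).
$$

With (2.3) and the convexity of $L$, we obtain, for some $C_1>0$,

$$
j(\theta)-j(\bar\theta)+(g,z)\ge\frac\lambda2\|z\|^2+D-2\bar D-C_1\int_\Omega|\varphi|z^2dx. \tag{3.2}
$$

*Step 2: an $H^1$ bound away from the zeros of $\varphi$.* Let $\tau=\lambda/(16C_1)$. By the Hölder bound for $\varphi$, the distance between $\{|\varphi|\le\tau\}$ and $\{|\varphi|\ge2\tau\}$ is bounded below by a positive constant. Hence there is a Lipschitz function $0\le\chi\le1$, equal to $0$ on the first set and $1$ on the second, with $|\nabla\chi|\le C$.

Inserting $F(y,\hat\theta)$ and $F(\bar y,\hat\theta)$ in the equation for $z$ gives $|Az|\le v+\bar v+C|z|$. We test that equation with $\chi^2z$. Since $|z|\le2M$ and $\chi^2\le|\varphi|/\tau$,

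$$
\|\chi\nabla z\|^2\le C\|\chi\nabla z\|\,\|z\|+C\big(\|z\|^2+D+\bar D\big).
$$

It follows that

$$
\|\chi z\|_{H^1(\Omega)}^2\le C\big(\|z\|^2+D+\bar D\big). \tag{3.3}
$$

*Step 3: conclusion.* Let $\|\cdot\|_*$ be the norm of $H^1(\Omega)^*$. We have $|\varphi|\le2\tau+C\chi$ and $(\chi z,z)\le\|\chi z\|_{H^1(\Omega)}\|z\|_*$. By (3.3) and Young's inequality, there is a constant $K$ such that

$$
C_1\int_\Omega|\varphi|z^2dx\le\frac\lambda8\|z\|^2+\frac\lambda{16}\|z\|^2+D+\bar D+K\|z\|_*^2.
$$

Expansion in eigenfunctions gives $\|z\|_*^2\le\|Pz\|^2+\|z\|^2/\mu_{m+1}$. Choose $m$ with $\mu_{m+1}\ge16K/\lambda$. Inserting these estimates in (3.2) proves (3.1). Finally, (1.3) follows from (2.1) and Lemma 2.3. ∎

## 4. Determining modes and quadratic growth

We keep $K$, $P$, and $V$ from Theorem 3.1.

**Theorem 4.1.** *Under Assumptions 1–4, the states $y_1,y_2$ of any two extremals satisfy*

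$$
\|y_1-y_2\|\le2\sqrt{K/\lambda}\;\|P(y_1-y_2)\|.
$$

*Thus the set of all extremal states is bi-Lipschitz equivalent to a subset of $\mathbb R^m$.*

*Proof.* Write (1.3) at each extremal, with the other as competitor, and add. ∎

For $a\in V$, let $J^a(u)=J(u)-(a,y_u)$. For the tracking cost, this replaces $y_d$ by $y_d+a$, up to an additive constant.

**Theorem 4.2.** *Let Assumptions 1–4 hold. For Lebesgue almost every $a\in V$ with $\|a\|\le1$, the functional $J^a$ has a unique optimal state $\bar y$, and there is $c_a>0$ such that*

$$
J^a(u)\ge\min J^a+c_a\|y_u-\bar y\|^2\quad\forall u\in\mathcal U_{ad}. \tag{4.1}
$$

*Proof.* The function $W(a)=-\min J^a$ is convex and globally Lipschitz on $V$. By Alexandrov's theorem, for almost every $a$ it is differentiable at $a$ and

$$
W(a+a')\le W(a)+(\nabla W(a),a')+C_a\|a'\|^2\quad\forall a'\in V
$$

with some $C_a>0$. If $\bar y$ is an optimal state for $J^a$, then $P\bar y$ is a subgradient of $W$ at $a$, so $\nabla W(a)=P\bar y$. Let $z=y_u-\bar y$. From $W(a+a')\ge-J^a(u)+(a',y_u)$ we get

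$$
J^a(u)-\min J^a\ge\sup_{a'\in V}\big\{(a',Pz)-C_a\|a'\|^2\big\}=\frac{\|Pz\|^2}{4C_a}.
$$

Now apply (3.1) with $g=-a$ at a minimizer, where the gap is zero. This gives (4.1) with $c_a=\lambda/(4+16KC_a)$, and uniqueness follows. ∎

*Remark 4.3.* Suppose that a discretization of the state equation satisfies $\|y_h(u)-y_u\|+|J_h^a(u)-J^a(u)|\le Ch^2$ uniformly in $u$. This is the standard estimate for linear finite elements and the tracking cost in the setting of [6, section 7]; see [5]. Let $u_h$ minimize $J_h^a$ over $\mathcal U_{ad}$ up to an error $h^2$. Then (4.1) gives $\|y_h(u_h)-\bar y\|=O(h)$. So this rate holds for almost every $a$, when the controls are not discretized.

## 5. Computation of global solutions

By one *solve* we mean the solution of one state equation and one adjoint equation, together with the associated pointwise operations and integrals.

**Theorem 5.1.** *Under Assumptions 1–4, the algorithm below returns, for every $\varepsilon\in(0,1)$, a control with $J(u)\le\min J+\varepsilon$ after at most $C\varepsilon^{-1-m/2}$ solves. If, in addition, there are $c>0$ and an optimal state $y^*$ with*

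$$
J(u)\ge\min J+c\|y_u-y^*\|^2\quad\forall u\in\mathcal U_{ad}, \tag{5.1}
$$

*it uses at most $C(c)\varepsilon^{-1}$ solves. The algorithm does not need to know $c$.*

*Proof.* Fix a minimizer $\theta^*$ with state $y^*$. Let $Q_0\subset V$ be a closed cube containing all $Py_\theta$. For $a\in Q_0$, put

$$
j_a(\theta)=j(\theta)+K\|Py_\theta-a\|^2.
$$

*Step 1: finitely many starting points.* Partition $\Omega$ by a cubic grid of width $\delta$. Let $\Theta_0\subset\Theta$ consist of the functions that are constant on each cell, with values in $\delta\mathbb Z$. On each cell, take the mean of $\theta^*$ with weight $w(y^*)$, or zero if the weight vanishes, and round it down. This defines $\theta^0\in\Theta_0$.

Up to an error $C\delta$ in $L^\infty(\Omega)$, the bounded function $(\theta^0-\theta^*)w(y^*)$ has zero mean on every cell. Extending test functions to $\mathbb R^n$ and applying Poincaré's inequality on cubes shows that its norm in $H^1(\Omega)^*$ is at most $C\delta$. By monotonicity, $\|y_{\theta^0}-y^*\|\le C\delta$. We can therefore fix $\delta$, independently of $\varepsilon$, such that

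$$
j_a(\theta^0)\le j_a(\theta^*)+\frac1{8K}\quad\forall a\in Q_0. \tag{5.2}
$$

*Step 2: the inner iteration.* At $\bar\theta\in\Theta$, put $g=2K(Py_{\bar\theta}-a)$. By (2.4), there is a constant $C_*$ such that $\operatorname{gap}(\bar\theta,g)\le C_*$ and

$$
j_a(\bar\theta+\sigma(\hat\theta-\bar\theta))\le j_a(\bar\theta)-\sigma\operatorname{gap}(\bar\theta,g)+C_*\sigma^2 .
$$

We take the step $\sigma=\operatorname{gap}(\bar\theta,g)/(2C_*)$. It decreases $j_a$ by at least $\operatorname{gap}(\bar\theta,g)^2/(4C_*)$.

Suppose that the iteration starts at a point where

$$
j_a\le j^*+\frac1{4K}. \tag{5.3}
$$

Then all iterates $\theta^k$ satisfy (5.3). Since $j\ge j^*$, this forces $\|g\|\le1$. The left-hand side of (3.1) is exactly $j_a(\theta)-j_a(\bar\theta)$, so $E_k=j_a(\theta^k)-\min j_a$ is at most three times the gap. Therefore

$$
E_{k+1}\le E_k-\frac{E_k^2}{36C_*}. \tag{5.4}
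$$

Given $\epsilon>0$, some iterate with $k\le\lceil72C_*/\epsilon\rceil$ thus has $E_k\le\epsilon$. This remains true if each step incurs an error of at most $\epsilon^2/(72C_*)$ in the decrease. Indeed, while $E_k>\epsilon$, the values still decrease and (5.4) holds with $72$ in place of $36$.

*Step 3: the outer iteration.* At level $l$, we use the dyadic subcubes of $Q_0$ of generation $l$ and the tolerance $\epsilon_l=K(\operatorname{diam}Q_0)^24^{-l}$. We start at the first level with $\epsilon_l\le1/(8K)$, with all cubes active.

For the center $a$ of each active cube, run $\lceil72C_*/\epsilon_l\rceil$ inner steps from each point of $\Theta_0$. Let $\tilde j(a)$ be the smallest value of $j_a$ found. Keep the cubes for which $\tilde j(a)$ exceeds the best value at this level by at most $2\epsilon_l$. Their children are the active cubes of the next level. Stop after the first level with $2\epsilon_l\le\varepsilon$, and convert its best iterate to a control by (2.1).

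If an active cube contains $Py^*$, its center satisfies $j_a(\theta^*)\le j^*+\epsilon_l$. By (5.2), one starting point satisfies (5.3). Hence $\tilde j(a)\le j^*+2\epsilon_l$. All computed values are at least $j^*$, so this cube is kept. By induction, the best value at every level is at most $j^*+2\epsilon_l$. Since $j\le j_a$, the output is $\varepsilon$-optimal.

Level $l$ has at most $C\epsilon_l^{-m/2}$ cubes, and each costs $C/\epsilon_l$ solves. Summation gives the first bound. For every kept cube there is an iterate with $j_a(\theta)\le j^*+4\epsilon_l$. Under (5.1), it satisfies

$$
c\|y_\theta-y^*\|^2+K\|Py_\theta-a\|^2\le4\epsilon_l .
$$

Thus $\|a-Py^*\|\le C(c)2^{-l}$, and the number of kept cubes is bounded independently of $l$. This gives the second bound. ∎

We next count bit operations. Let $\Omega=(0,1)^2$, and let $\alpha<\beta$ be rational. Fix a polynomial $f(s,u)$ with rational coefficients such that $f_s\le0$ on $\mathbb R\times[\alpha,\beta]$. Consider

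$$
\min_{u\in\mathcal U_{ad}}\frac12\|y_u-y_d\|^2,\qquad-\Delta y+y=f(y,u)+e(x),\qquad\partial_ny=0. \tag{5.5}
$$

For fixed $R>0$, the input of the task $\mathrm T(f,R)$ is a rational $\varepsilon>0$ and two step functions $e,y_d$ on a uniform grid, listed by their rational values in $[-R,R]$. The task is to compute the minimum in (5.5) with error at most $\varepsilon$. *Polynomial time* means polynomial in the input length and in $1/\varepsilon$.

**Theorem 5.2.** *For $f$ as above, the following alternative holds.*

1. *If $f_-,f_+\in C^{1,1}_{\rm loc}(\mathbb R)$, then $\mathrm T(f,R)$ is solvable in polynomial time for every fixed $R$. An $\varepsilon$-optimal step control can be computed as well.*
2. *Otherwise, for all sufficiently large fixed $R$, the task $\mathrm T(f,R)$ is not solvable in polynomial time unless $\mathrm P=\mathrm{NP}$. This remains true for targets within any prescribed positive $L^\infty$ distance of a reachable state.*

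*Proof of part 1.* Assumptions 1–4 hold with bounds depending only on $f$, $\alpha$, $\beta$, and $R$. So $K$, $m$, $C_*$, and $\Theta_0$ are fixed. Run the inner iteration for all cubes of the final level, and write $\epsilon$ for its tolerance. There are polynomially many steps.

We represent the iterates by step functions on a uniform grid of width $h$ that refines the input grid and the grid of $\Theta_0$. Linear finite elements approximate $y$ and $\varphi$ with $L^2$ error $O(h)$. The nonlinear system is solved by the discrete version of the contraction $y\mapsto(A+C)^{-1}(F(y,\theta)+Cy)$, with $F$ truncated at $s=\pm M$. The envelopes are evaluated by a grid search in $u$, and their Lipschitz derivatives by difference quotients. The eigenfunctions are products of cosines.

The function $\varphi w(y)$ is bounded in $H^1(\Omega)$. We thus obtain a step approximation to it with error $O(h)$, in time polynomial in $1/h$ and the input length. Use this approximation to choose the direction and the step length, and round the new iterate. This changes the guaranteed decrease by $O(h)$. For $h\le c\epsilon^2$ with $c$ small, the error is permitted by Step 2 above.

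Finally, evaluate all costs to accuracy $\epsilon$ and select the best iterate $\theta$. On each cell, choose $u$ with $f(y_\theta,u)+e$ within $O(h)$ of $F(y_\theta,\theta)$, using the computed cell mean of the state. By monotonicity, the state and the cost change by $O(h)$. The total error is $O(\epsilon)$. ∎

Part 2 is proved in the next section.

## 6. Singular envelopes

We consider (5.5), with $A=-\Delta+1$, and assume that an envelope is not locally $C^{1,1}$. After replacing $f(s,u)$ by $-f(-s,u)$ if necessary, this envelope is $f_-$. Constants now depend only on $f$, $\alpha$, and $\beta$.

The function $f_-$ is locally Lipschitz and locally semiconcave. It is also semialgebraic, so it is analytic outside finitely many points and has one-sided Puiseux expansions there [2]. At a point $s_*$ near which it is not $C^{1,1}$, we can therefore write

$$
f_-(s_*+t)=f_-(s_*)+pt-G(t)+r(t),\qquad G(t)=\kappa_+(t^+)^\gamma+\kappa_-(t^-)^\gamma. \tag{6.1}
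$$

Here $t^\pm=\max\{\pm t,0\}$ and $1\le\gamma<2$. The numbers $\kappa_\pm$ are nonnegative by semiconcavity and are not both zero. Near zero, $r$ is $C^1$ and $|r''(t)|\le C|t|^{\gamma'-2}$ for some $\gamma'\in(\gamma,2]$. If $\gamma=1$, we let $p$ be the right derivative, so that $\kappa_+=0$. The numbers $s_*,p,\kappa_\pm$ are algebraic, and the exponents are rational.

For small $s\ne0$ and bounded $t$,

$$
|r(s+t)-r(s)-r'(s)t|\le C|s|^{\gamma'-2}t^2. \tag{6.2}
$$

For $|t|\le|s|/2$, this is Taylor's formula. For the remaining small $t$, the left-hand side is at most $C|t|^{\gamma'}$. For $t$ away from zero, Lipschitz continuity suffices.

We average the singularity along a triangular wave. Let $\psi_0=1$ if $\kappa_+>0$ and $\psi_0=-1$ otherwise. Put

$$
\psi(\xi)=\psi_0+4\operatorname{dist}(\xi,\mathbb Z),\quad B(s,t)=G(s+t)-G(s)-G'(s)t,\quad\bar B(t)=\int_0^1B(\psi(\xi),t)\,d\xi.
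$$

Then $\bar B''(t)=\frac12[G'(\psi_0+2+t)-G'(\psi_0+t)]$. For both choices of $\psi_0$, this function is nonincreasing on $t\ge0$ and Lipschitz near zero, and $\mu:=\bar B''(0)>0$. Hence

$$
\bar B'(t)\le\mu t,\qquad\frac\mu2t^2-Ct^3\le\bar B(t)\le\frac\mu2t^2\qquad(t\ge0). \tag{6.3}
$$

Let $0\le\omega\in C^3(\bar\Omega)$ be constant near $\Gamma$. Let $k\ge8$ be an integer, and let $b>0$ be small, with $bk^3\le1$. Denote by $\tilde\psi$ the centered moving average of $\psi$ over intervals of length $1/k$. It satisfies $|\tilde\psi''|\le8k$. It differs from $\psi$ only on a fraction $2/k$ of each period, where $|\psi|,|\tilde\psi|\ge\frac12$. Define $\eta=b^{2-\gamma}/\mu$ and

$$
\bar y=s_*+b\tilde\psi(kx_1),\qquad e=A\bar y-f_-(\bar y),\qquad y_d=\bar y-\eta\big(A\omega-f_-'(\bar y)\omega\big). \tag{6.4}
$$

Let $\bar u$ be a measurable pointwise minimizer of $f(\bar y,\cdot)$. Its state is $\bar y$ and its adjoint state is $\eta\omega\ge0$, so it is an extremal. For $u\in\mathcal U_{ad}$, write

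$$
z=y_u-\bar y,\qquad v=f(y_u,u)-f_-(y_u)\ge0,\qquad X=\int_\Omega v\,dx.
$$

The next lemma shows that the small adjoint state $\eta\omega$ produces the weight $1-\omega$ in the expansion of the cost.

**Lemma 6.1.** *Put $\delta=\|\omega\|_{C^1}(k^{-1/2}+b^{\gamma'-\gamma})$.*

(a) *We have $z\ge X/C$ and $\|z\|_{L^q}\le C_qX$ for $q<\infty$. If $J(u)\le J(\bar u)$, then $X\le C\eta\|\omega\|_{L^\infty}$.*

(b) *For every $u\in\mathcal U_{ad}$,*

$$
J(u)-J(\bar u)=\eta\int_\Omega\omega v\,dx+\frac12\int_\Omega(1-\omega)z^2dx+\mathcal E,\qquad\mathcal E\ge-C\delta X^2. \tag{6.5}
$$

*If $X\le b^2$, then also $\mathcal E\le C\delta X^2$.*

(c) *There is an integer $\nu\ge2$, depending only on $f$, such that for every measurable $S\subset\{|\tilde\psi(kx_1)|\ge\frac12\}$ some control has $v=b^\nu\mathbf 1_S$.*

*Proof.* (a) The difference of the state equations is

$$
Az=c(x)z+v,\qquad-C\le c\le0. \tag{6.6}
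$$

Thus $z\ge0$, and then $z\ge(A+C)^{-1}v\ge X/C$, because the Neumann Green function has a positive lower bound. Integration gives $\|z\|_{L^1}\le X$, so $\|Az\|_{L^1}\le CX$. In two dimensions, this bounds $z$ by $C_qX$ in $W^{1,q}$ for $q<2$ and in $L^q$ for $q<\infty$. In particular,

$$
\|z^2\|_{W^{1,1}}\le CX^2. \tag{6.7}
$$

The definition of $y_d$ yields

$$
J(u)-J(\bar u)=\frac12\|z\|^2+\eta\int_\Omega\omega v\,dx+\eta\int_\Omega\omega\big[f_-(\bar y+z)-f_-(\bar y)-f_-'(\bar y)z\big]dx. \tag{6.8}
$$

If the left-hand side is nonpositive, then $\|z\|^2\le C\eta\|\omega\|_{L^\infty}\|z\|$. This proves (a).

(b) By (6.1) and (6.2), the bracket in (6.8) equals $-B(b\tilde\psi,z)$ up to $C|b\tilde\psi|^{\gamma'-2}z^2$. Since $\gamma'>1$, the function $|\tilde\psi(kx_1)|^{\gamma'-2}$ is bounded in some $L^q$ with $q>1$. This error therefore contributes at most $C\delta X^2$.

Put $T=z/b\ge0$. By homogeneity, $\eta B(b\tilde\psi,z)=b^2\mu^{-1}B(\tilde\psi,T)$. Replacing $\tilde\psi$ by $\psi$ costs at most $C\delta X^2$. Indeed, they differ on a set of measure $2/k$, and $0\le B(s,t)\le Ct^2$ for $|s|\ge\frac12$.

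Fix $x_2$ and a period interval $I$ of length $1/k$ in $x_1$. Let $T_I=\max_IT$. For $t,t'\in[0,T_I]$, convexity gives $|B(s,t)-B(s,t')|\le\partial_tB(s,T_I)|t-t'|$. Take $s=\psi(kx_1)$, $t=T(x_1)$, and $t'=T(x_1')$, and average over $x_1,x_1'\in I$. With (6.3), we get

$$
\Big|\int_I\big[B(\psi(kx_1),T)-\bar B(T)\big]dx_1\Big|\le\frac\mu kT_I\operatorname{osc}_IT\le\frac\mu k\int_I|\partial_1(T^2)|\,dx_1.
$$

On $I$, the weight $\omega$ differs from a constant by at most $\|\omega\|_{C^1}/k$. Summing over $I$, integrating in $x_2$, and using (6.7), we obtain

$$
b^2\Big|\int_\Omega\omega\big[B(\psi(kx_1),T)-\bar B(T)\big]dx\Big|\le\frac Ck\|\omega\|_{C^1}X^2.
$$

Finally, (6.3) gives $\frac12z^2-Cz^3/b\le b^2\mu^{-1}\bar B(T)\le\frac12z^2$. The second inequality proves the lower bound for $\mathcal E$. The first proves the upper bound, because $X/b\le b\le b^{\gamma'-\gamma}$ when $X\le b^2$.

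(c) The polynomial $f$ depends on $u$, since otherwise $f_-$ would be smooth. So $f(\cdot,u_1)-f(\cdot,u_2)$ is a nonzero polynomial for some $u_1,u_2$. Hence $(f_+-f_-)(s_*+t)\ge|t|^{\nu-1}/C$ for small $t$ and some $\nu\ge2$. The solution of $Ay=f_-(y)+e+b^\nu\mathbf 1_S$ satisfies $0\le y-\bar y\le b^\nu$. On $S$ we have $b/4\le|y-s_*|\le4b$, and therefore $b^\nu\le(f_+-f_-)(y)$ for small $b$. Filippov's theorem provides the control. ∎

For fixed $\omega$ and $k$, the data (6.4) converge uniformly, as $b\to0$, to the constants $e=s_*-f_-(s_*)$ and $y_d=s_*$.

**Corollary 6.2.** *If an envelope is not locally $C^{1,1}$, then for every $K>0$ there are data in (5.5), bounded independently of $K$, an extremal $\bar u$, and a control $u$ with $J(u)+K\|y_u-y_{\bar u}\|^2<J(\bar u)$.*

*Proof.* Fix a smooth $\zeta\ge0$ that vanishes on a disc and equals one near $\Gamma$. Take $\omega=\Lambda\zeta$ with a constant $\Lambda>0$. Choose $k$ large and then $b$ small, so that $\delta\le1$ and the data are close to the above constants. Apply Lemma 6.1(c) with a set $S$ of positive measure in the disc. Parts (a) and (b) give $J(u)-J(\bar u)\le(C-\Lambda/C)X^2$ and $\|z\|\le CX$. Now take $\Lambda$ large. ∎

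We next encode a graph in $\omega$. It is NP-complete to decide whether a planar graph of maximum degree three has an independent set of a given size [11]. Such a graph can be drawn in polynomial time on an integer grid of polynomial size, with its edges as internally disjoint grid paths [19].

Put a new vertex at each interior grid point of each path. If their number on a path is odd, add one more at the midpoint of one of its unit segments. Subdividing an edge twice raises the independence number by one. The problem is therefore still NP-complete for the resulting graphs. Their vertices $p_i$ are grid points or midpoints of grid segments, and their edges are axis-parallel segments of length $1$ or $\frac12$.

Let $N$ be a large integer bounding the number of vertices and all $|p_i|$. Let $n_0\in[2,N]$ be the required size. For $t=(t_i)\ge0$, write $|t|=\sum_it_i$ and

$$
Q(t)=\sum_it_i^2+2\sum_{\{i,i'\}\text{ edge}}t_it_{i'}-\frac{|t|^2}{n_0-\frac12}.
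$$

By the Motzkin–Straus theorem [15], the minimum of the first two sums over $|t|=1$ is the reciprocal of the independence number. Hence there are two cases:

(I) No independent set has size $n_0$, and $Q(t)\ge|t|^2/(2N^2)$ for all $t\ge0$.

(II) Such a set exists, and $Q(t)\le-|t|^2/(2N^2)$ for positive multiples $t$ of its indicator vector.

**Lemma 6.3.** *There are an absolute constant $c_0$ and a function $q\in C^3(\mathbb R^2)$ with the following properties. We have $\|q\|_{C^3}\le N^{c_0}$. The support of $q$ lies in the disc of radius $N^{c_0}$, at distance at least $1/40$ from the vertices. For $t\ge0$, $|Z_0|\le N|t|$, and $Z(x)=Z_0+\sum_it_i\log|x-p_i|$,*

$$
\Big|\int_{\mathbb R^2}qZ^2dx-Q(t)\Big|\le CN^{-3}|t|^2.
$$

*The function $q$ and its derivatives can be evaluated to any inverse polynomial accuracy in polynomial time.*

*Proof.* The form $Q$ is a combination, with bounded coefficients, of $|t|^2$ and of $O(N)$ squares $(\sum_{i\in\mathcal S}t_i)^2$, where $\mathcal S$ is a vertex or an edge. We represent each square separately.

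Let $p$ be $p_i+(\frac1{10},0)$ if $\mathcal S=\{i\}$, and the midpoint if $\mathcal S$ is an edge. The members of $\mathcal S$ are at distance $r_0\in\{\frac1{10},\frac14,\frac12\}$ from $p$. All other vertices are at distance at least $\sqrt2\,r_0$. Identify $\mathbb R^2$ with $\mathbb C$. Expanding the logarithms shows that the mean of $Z^2$ on the circle of radius $\varrho<r_0$ about $p$ is

$$
\mathcal M(\varrho)=Z(p)^2+\sum_{l\ge1}\frac{|c_l|^2}{2l^2}\Big(\frac{\varrho}{r_0}\Big)^{2l},\qquad c_l=\sum_it_i\Big(\frac{r_0}{p_i-p}\Big)^l.
$$

We have $|c_l|\le|t|$. If $d$ is a multiple of four, then $|c_d-\sum_{i\in\mathcal S}t_i|\le2^{-d/2}|t|$.

Let $\mathcal P_l$ be the shifted Legendre polynomials on $[0,1]$, and let $a_{ld}$ be the coefficient of $\sigma^d$ in $\mathcal P_l$. The polynomial $\pi_d=\sum_{l\le2d}(2l+1)a_{ld}\mathcal P_l$ satisfies

$$
\int_0^1\pi_d(\sigma)\sigma^l\,d\sigma=\begin{cases}1,&l=d,\\0,&0\le l\le2d,\ l\ne d.\end{cases}
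$$

Since $|a_{ld}|=\binom ld\binom{l+d}d\le2^{5d}$, we have $|\pi_d|\le C_0^d$ with an absolute constant $C_0\ge1$. For $\vartheta=1/(4C_0)$, it follows that

$$
2d^2\vartheta^{-d}\int_0^1\pi_d(\sigma)\,\mathcal M\big(r_0\sqrt{\vartheta\sigma}\big)\,d\sigma=|c_d|^2+O(4^{-d}|t|^2).
$$

The left-hand side is the integral of $Z^2$ against an explicit radial weight, bounded by $C^d$ and supported within $r_0/2$ of $p$. Let $d$ be the least multiple of four above $10\log_2N$. Then the weight is polynomially bounded, and it represents the required square up to $CN^{-5}|t|^2$.

For $\varrho\ge N^3$, the mean of $Z^2$ on the circle of radius $\varrho$ about the origin is $\mathcal M_0(\varrho)=(Z_0+|t|\log\varrho)^2+O(N^{-4}|t|^2)$. Hence

$$
\frac1{2(\log2)^2}\int_1^2\big[\mathcal M_0(4N^3\sigma)-2\mathcal M_0(2N^3\sigma)+\mathcal M_0(N^3\sigma)\big]d\sigma=|t|^2+O(N^{-4}|t|^2).
$$

This represents $|t|^2$. Add the weights with the coefficients from $Q$. Near their support, $|\nabla(Z^2)|\le CN|t|^2$. Mollification at a sufficiently small inverse polynomial scale therefore preserves the estimate and gives $q$. ∎

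*Proof of Theorem 5.2, part 2.* *Step 1: the data.* Let $x^0$ be the center of $\Omega$, and set

$$
\ell=N^{-4c_0-4},\qquad\epsilon=\ell^2N^{-c_0-1},\qquad\rho=\epsilon\ell^2N^{-4},
$$

$$
x^i=x^0+\ell p_i,\qquad q_\ell(x)=\epsilon\,q\big((x-x^0)/\ell\big).
$$

Let $\zeta$ be a standard smooth cutoff with values in $[0,1]$. It vanishes on the discs of radius $\rho$ about the points $x^i$ and equals one outside the discs $D_i$ of radius $2\rho$. Put $\omega=\zeta-q_\ell$. The support of $q_\ell$ does not meet the discs $D_i$. Thus $0\le\omega\le2$, and $\omega\ge\frac12$ outside these discs.

Use the data (6.4). Choose first $k$ and then $1/b$ as sufficiently large fixed powers of $N$, so that

$$
\delta\le\epsilon\ell^2N^{-3},\qquad k\rho\ge N,\qquad bk^3+\eta\|\omega\|_{C^2}\le1/N.
$$

By Lemma 6.1(a), $0\le\int_\Omega(1-\zeta)z^2dx\le C\sqrt N\rho X^2$. So (6.5) becomes

$$
J(u)-J(\bar u)=\eta\int_\Omega\omega v\,dx+\frac12\int_\Omega q_\ell z^2dx+\mathcal E',\qquad\mathcal E'\ge-C\epsilon\ell^2N^{-3}X^2. \tag{6.9}
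$$

The corresponding upper bound for $\mathcal E'$ holds if $X\le b^2$.

*Step 2: identification of the quadratic form.* Let $t_i=\frac1{2\pi}\int_{D_i}v\,dx$, and let $X_0=X-2\pi|t|$ be the mass of $v$ outside the discs. We claim that

$$
X_0\le\ell^2X\quad\Longrightarrow\quad\Big|\int_\Omega q_\ell z^2dx-\epsilon\ell^2Q(t)\Big|\le C\epsilon\ell^2N^{-3}X^2. \tag{6.10}
$$

By (6.6), $z=A^{-1}v+A^{-1}(cz)$. The second term has $C^1$ norm at most $CX$. Near $x^0$, the Green function of $A$ is $-\frac1{2\pi}\log|x-x'|$ plus a Lipschitz function. We make three approximations on the support of $q_\ell$:

- We discard the part of $v$ outside the discs. Its potential has $L^2(\Omega)$ norm at most $CX_0$.
- We move the mass in each $D_i$ to $x^i$. This changes the logarithmic potential by at most $CX\rho/\ell$.
- We replace the Lipschitz terms by their values at $x^0$. This changes them by at most $CX\ell N^{c_0}$.

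After rescaling, we obtain

$$
\|z(x^0+\ell\,\cdot)+Z\|_{L^2(\operatorname{supp}q)}\le CN^{2c_0}\ell X.
$$

Here $Z$ is as in Lemma 6.3, with $|Z_0|\le CX|\log\ell|\le N|t|$. Since $\|Z\|_{L^2(\operatorname{supp}q)}\le CN^{c_0+1}X$, the integrals of the two squares against $q$ differ by at most $CN^{4c_0+1}\ell X^2=CN^{-3}X^2$. Lemma 6.3 now gives (6.10).

*Step 3: in case (I), $\bar u$ is globally optimal.* Suppose that $J(u)<J(\bar u)$. Then $0<X\le C\eta$ by Lemma 6.1(a). From (6.9) and $|q_\ell|\le\ell^2/N$,

$$
\tfrac12\eta X_0\le C\ell^2N^{-1}X^2\le C\ell^2N^{-1}\eta X.
$$

For large $N$, this gives $X_0\le\ell^2X$. Then (6.9), (6.10), and (I) imply

$$
J(u)-J(\bar u)\ge\epsilon\ell^2\Big(\frac{|t|^2}{4N^2}-\frac{CX^2}{N^3}\Big)>0,
$$

a contradiction.

*Step 4: in case (II), the minimum is smaller by an inverse polynomial amount.* For each vertex $i$ of the independent set, choose a set of measure $\rho^2$ in the disc of radius $\rho$ about $x^i$ on which $|\tilde\psi(kx_1)|\ge\frac12$. This is possible because $k\rho\ge N$ and the condition holds on at least half of each period. Apply Lemma 6.1(c) to the union of these sets. Then $\int_\Omega\omega v\,dx=0$, $X_0=0$, and $\rho^2b^\nu\le X\le b^2$. By (6.9), (6.10), and (II),

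$$
\min J\le J(\bar u)-C^{-1}\epsilon\ell^2N^{-2}\rho^4b^{2\nu}\le J(\bar u)-N^{-c_1},
$$

where $c_1$ does not depend on the graph.

*Step 5: passage to step functions.* The functions $e$ and $y_d$ are bounded. They are piecewise Hölder continuous, with a fixed exponent, polynomially bounded constants, and jumps along $O(k)$ vertical lines. We can therefore compute, in polynomial time, rational step approximations with $L^2$ error at most $N^{-c_1-1}$. The number $J(\bar u)=\frac12\|\bar y-y_d\|^2$ can be computed to the same accuracy.

On bounded sets, the minimum in (5.5) is Lipschitz continuous in $(e,y_d)\in L^2(\Omega)^2$. Solving $\mathrm T(f,R)$ with $\varepsilon=N^{-c_1-1}$ thus distinguishes (I) from (II) for large $N$. The data are within $C/N$, in $L^\infty(\Omega)$, of the constants $s_*-f_-(s_*)$ and $s_*$. Hence any

$$
R>\max\{|s_*|,\,|s_*-f_-(s_*)|\}
$$

is admissible. By the maximum principle, the target is within $C/N$ of the reachable state that solves $Ay=f_-(y)+e$. ∎
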